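# The Price of Permanent Staff in Security Games with Costly Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a security game with costly resources, a defender buys resources once and then assigns them at random, so that each target is defended with a prescribed probability. We ask how much she loses by having to buy once, instead of hiring a random workforce every day and paying its expected cost. Up to an additive term of one resource per type, the worst-case loss with $\tau$ resource types is a factor $\Theta(\sqrt\tau)$, with no dependence on the numbers of targets and schedules. If she may draw each day's workforce from a list of $K$ crews, the factor, in the same sense, is $\Theta\big(1+\tau/(\sqrt\tau+\ln K)\big)$. It equals $(1+o(1))/(1-K^{-1/\tau})$ as $(\ln K)/\sqrt\tau\to\infty$.

## 1 Introduction

Randomization lets a defender protect many targets with few resources. In the security games of Kiekintveld *et al.* [7], she commits to a random assignment of resources to schedules, and each schedule defends a subset of the targets. The attacker learns how often each target is defended, but does not see the assignment of the day.

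Bhattacharya, Conitzer and Munagala [5] added a purchasing stage to this model. Resources come in several types, each with its own cost and its own admissible schedules. The defender seeks the cheapest set of resources with which every target can be defended with a required probability. They gave a logarithmic approximation algorithm, and stressed that the purchase must be deterministic, because guards are not available by the day.

In this paper, we ask what that requirement costs. A defender with access to day labor could hire divers on one day and dog handlers on the next, and pay only her average bill. A defender with permanent staff pays for the idle as well. How much larger can her bill be? And how much of the difference disappears if she can call on any one of $K$ predetermined crews each day?

Part of the difference is due to indivisibility: a specialist who is needed once a year must still be bought whole. We set this effect aside by allowing one extra resource of each type. The worst-case factor that remains, for $\tau$ types and $K$ crews, is denoted by $\rho(\tau,K)$ (Definition 1). The model of [5] is the case $K=1$.

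We know of no earlier study of this quantity. The arguments of [5] can be adapted to bound the factor by $O(\log|\mathcal T|)$, where $\mathcal T$ is the set of targets, but this leaves open whether $\rho(\tau,1)$ is finite. The closest results concern partial cover, which has one budget and one coverage constraint. There, Könemann, Parekh and Segev [8] merge two covers at a loss of $4/3$ relative to their average cost, and Mestre [9] shows that this loss is necessary for black-box methods. Lotteries with coverage guarantees have also been studied under constraints that hold on every draw [6] and under expected budgets [2]. Robust optimization has analogues of our crews [3] and of our square-root bound [4], but there the scenario comes from an adversary and is not the planner's own coin toss.

**Our Results and Techniques.** For a single crew, we prove (Theorems 1 and 3) that
$$0.3(\sqrt\tau-1)\le\rho(\tau,1)\le 2\sqrt\tau+2 .$$
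The upper bound is algorithmic. Given an explicit day-labor plan, we compute the permanent staff in polynomial time from the costs and the daily headcounts alone, without looking at the targets.

For many crews, we determine the leading constant (Theorems 2 and 4). For every $\gamma>0$ there is an $A$ such that
$$\frac{1-\gamma}{1-K^{-1/\tau}}\le\rho(\tau,K)\le\frac{1+\gamma}{1-K^{-1/\tau}}\qquad\text{whenever }\ln K\ge A\sqrt\tau .$$
Together these give $\rho(\tau,K)=\Theta(1+\tau/(\sqrt\tau+\ln K))$ for all $\tau$ and $K$ (Corollary 1). Thus, in the worst case, $e^{O(\sqrt\tau)}$ crews improve on one crew by only a constant factor, and it takes $e^{\Omega(\tau)}$ crews to come within a constant factor of day labor.

Section 3 proves the upper bounds from two observations. First, a random crew that costs $R$ times the average bill can staff an $e^{-O(\tau/R)}$ fraction of the days, for $R\ge2$. Second, if the defender keeps only a fraction $p$ of her days, she can restore every coverage probability in full by spending $1+\ln(1/p)$ average bills. Balancing $R$ against $\tau/R$ gives the square root. The first step is random covering in the manner of Shannon [10]. The second combines the independent assignments of [5] with the idea, used in [8], of supplementing a cheap solution with part of an expensive one.

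Section 4 turns any distribution of daily headcounts into a game that punishes crews which are nearly sufficient on too few days. For the sharp constant we use a distribution from information theory: the capacity-achieving input of the additive exponential noise channel, found by Anantharam and Verdú [1].

**Remark.** All proofs are self-contained. The leading constant of $\rho(\tau,1)$ is not determined here.

## 2 Notations and Preliminaries

We follow the notation of [5]. There are finite sets of targets $\mathcal T$ and schedules $\mathcal S$, and the resource types are $1,\dots,\tau$. A resource of type $\theta$ costs $c(\theta)>0$. It may stay idle or occupy one schedule in $S(\theta)\subseteq\mathcal S$. An occupied schedule $s$ defends the targets in $T(s)$. Each target $t$ has a threshold $q_t\in[0,1]$, and we assume that some resource can defend it.

Let $C=\sum_\theta c(\theta)$ be the cost of one resource of each type. For a nonnegative vector $v$, write $|v|=\sum_\theta v_\theta$ and $c\cdot v=\sum_\theta c(\theta)v_\theta$. Vectors are compared coordinatewise, and $u_+=\max(u,0)$.

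A *deployment* is a set $D$ of pairs $(\theta,s)$ with $s\in S(\theta)$. Its *headcount* $x(D)\in\mathbb N^\tau$ counts the pairs of each type. A *plan* is a random deployment $D$ that defends every target $t$ with probability at least $q_t$. We call its outcomes *days*, and we call $X=x(D)$ its *payroll*. The cost of day labor is
$$\mathrm{Day}=\min_{\text{plans}}\ \mathbb E[c\cdot X].$$

A *$K$-crew solution* is a plan $D$ together with a random vector $n\in\mathbb N^\tau$, the *crew*, which takes at most $K$ values and always satisfies $x(D)\le n$. Its cost is $\mathbb E[c\cdot n]$. Let $\mathrm{Opt}_K$ be the least cost of such a solution. Then $\mathrm{Opt}_1$ is the optimum of [5], and $\mathrm{Opt}_1\ge\mathrm{Opt}_2\ge\dots\ge\mathrm{Day}$.

**Definition 1.** *The price $\rho(\tau,K)$ is the infimum of all $\rho$ for which there is a constant $H$ such that every instance with $\tau$ types satisfies*
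$$\mathrm{Opt}_K\le\rho\cdot\mathrm{Day}+H\cdot C .$$

Our upper bounds hold with $H=1$, and our lower bounds hold against every $H$. An additive term is unavoidable. If each type has a private target with a tiny positive threshold, then $\mathrm{Opt}_1=C$ while $\mathrm{Day}$ is close to zero.

The price is nonincreasing in $K$. It is at least $1$, since $\mathrm{Opt}_K\ge\mathrm{Day}$ and $\mathrm{Day}/C$ can be arbitrarily large.

The following example, modeled on the grid in [9], shows that the price exceeds $1$ even for one type of unit cost. The schedules are the $m$ rows and $2m$ columns of a grid. Each cell is a target with threshold $1$, defended by its row and by its column. Each column also has a private target with threshold $1/2$.

Tossing a coin between "all rows" and "all columns" gives $\mathrm{Day}\le 3m/2$. Now consider a permanent staff of fewer than $2m$. It must occupy all rows every day, since a missing row and a missing column would expose a cell. It therefore occupies fewer than $m$ columns, and some private target falls below its threshold. Hence $\mathrm{Opt}_1=2m$, and $\rho(1,1)\ge4/3$.

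## 3 Staffing Algorithms

Throughout this section, fix a plan $D$ with payroll $X$ and cost $M=\mathbb E[c\cdot X]$. We may assume $M>0$. Define the normalized payroll $Y$ by $Y_\theta=c(\theta)X_\theta/M$, so that $\mathbb E|Y|=1$.

We first show that discarding days is cheap. For $0<p<1$ let $\kappa(p)=\ln(1/p)/(1-p)$, and let $\kappa(1)=1$. The inequality $\ln(1/p)\le 1/p-1$ gives
$$\kappa(p)\le\min\{1/p,\ 1+\ln(1/p)\}.\tag{1}$$

**Lemma 1.** *Let $G$ be a set of days with probability $p>0$, and let $\bar G$ be its complement. Put*
$$N_\theta=\big\lceil\kappa(p)\,\mathbb E[X_\theta\mathbf 1_{\bar G}]\big\rceil .$$
*There is a random deployment $F$, always satisfying $x(F)\le N$, with the following property. If $D'$ is distributed as $D$ conditioned on $G$ and is independent of $F$, then $D'\cup F$ is a plan.*

*Proof.* For $p=1$, take $F$ empty. Otherwise write $\kappa=\kappa(p)$ and $y_{\theta s}=\Pr[(\theta,s)\in D\text{ and }\bar G]$, so that $\sum_s y_{\theta s}=\mathbb E[X_\theta\mathbf 1_{\bar G}]$. Take $N_\theta$ resources of each type $\theta$. Independently, each one occupies schedule $s$ with probability $\kappa y_{\theta s}/N_\theta$, and stays idle with the remaining probability. This defines $F$.

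Fix a target $t$, and let
$$u=\Pr[D\text{ misses }t\mid G],\qquad v=\Pr[D\text{ defends }t\text{ and }\bar G]\le1-p .$$
By independence and then the union bound,
$$\Pr[F\text{ misses }t]\le\exp\Big(-\kappa\sum_\theta\sum_{s:\,t\in T(s)}y_{\theta s}\Big)\le e^{-\kappa v}.$$
The concave function $\ln(1-v)$ agrees with $-\kappa v$ at $v=0$ and at $v=1-p$. Hence $e^{-\kappa v}\le1-v$ on this interval. So $D'\cup F$ misses $t$ with probability at most
$$u(1-v)=up+u(1-p-v)\le up+(1-p-v)=\Pr[D\text{ misses }t].\qquad\square$$

We call $N$ the *reserve* for $G$. Its cost satisfies
$$c\cdot N\le\kappa(p)\,M\,\mathbb E[\,|Y|\mathbf 1_{\bar G}]+C.\tag{2}$$

The days that we keep will be those that fit under a random point of the simplex $\Delta_R=\{b\in\mathbb R_+^\tau:|b|\le R\}$.

**Fact 1.** *If $b$ is uniform in $\Delta_R$ and $y\ge0$, then $\Pr[y\le b]=(1-|y|/R)_+^\tau$.*

Indeed, for $|y|\le R$, the points of $\Delta_R$ above $y$ form a translate of $\Delta_{R-|y|}$.

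### 3.1 A Single Crew

**Lemma 2.** *Let $R=1+\sqrt\tau$. There is a point $b\in\Delta_R$ with $\Pr[Y\le b]\ge e^{-\sqrt\tau}$. It can be found in polynomial time from an explicit list of the values of $Y$ and their probabilities.*

*Proof.* Let $b$ be uniform in $\Delta_R$ and independent of $Y$. By Fact 1 and Jensen's inequality,
$$\Pr[Y\le b]=\mathbb E\,(1-|Y|/R)_+^\tau\ge(1-1/R)^\tau=(1+1/\sqrt\tau)^{-\tau}\ge e^{-\sqrt\tau}.\tag{3}$$
So some fixed $b$ attains the bound.

To find one, we fix $b_1,b_2,\dots$ in turn, each time maximizing the conditional probability of $Y\le b$. Given $b_1,\dots,b_j$, the remaining coordinates are uniform in a simplex, so Fact 1 gives this probability explicitly. Suppose we lower $b_j$ until it first equals $0$ or a value of $Y_j$. This preserves the event $Y_j\le b_j$ and enlarges the remaining simplex, so the conditional probability does not decrease. It therefore suffices to try these values of $b_j$. $\square$

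> 1. Find $b$ as in Lemma 2, and let $G$ be the set of days with $Y\le b$.
> 2. Compute the reserve $N$ for $G$.
> 3. Buy $\lfloor Mb_\theta/c(\theta)\rfloor+N_\theta$ resources of each type $\theta$.
> 4. Each day, draw $D'$ and $F$ as in Lemma 1, and deploy $D'\cup F$.
>
> **Fig. 1.** Converting a day-labor plan into a permanent staff.

**Theorem 1.** *Given an explicitly listed plan of cost $M$, the algorithm in Figure 1 computes in polynomial time a $1$-crew solution of cost at most $(2\sqrt\tau+2)M+C$. In particular, $\rho(\tau,1)\le2\sqrt\tau+2$.*

*Proof.* On a day in $G$, the integer $X_\theta$ is at most $\lfloor Mb_\theta/c(\theta)\rfloor$. So the purchased resources can always carry out $D'\cup F$, which is a plan by Lemma 1.

The first terms in Step 3 cost at most $M|b|\le(1+\sqrt\tau)M$ in total. Since $\ln(1/p)\le\sqrt\tau$, inequalities (1) and (2) bound the cost of the reserve by $(1+\sqrt\tau)M+C$.

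Finally, (3) leaves constant slack, because $\tau\ln(1+1/\sqrt\tau)\le\sqrt\tau-1/6$. So in the computation, $R$ and $\kappa(p)$ may be replaced by close rational upper bounds. $\square$

### 3.2 Many Crews

With many random points of the simplex, we can keep almost all days. We also rescale the points, so that cheap days receive cheap crews.

**Theorem 2.** *For every $\gamma>0$ there is a $K_0$ such that, for all $\tau$ and all $K\ge K_0$, every instance with $\tau$ types satisfies*
$$\mathrm{Opt}_K\le\frac{1+\gamma}{1-K^{-1/\tau}}\,\mathrm{Day}+C .$$

*Proof.* Choose $\varepsilon\le\min\{1/4,\gamma/8\}$ with $1/\varepsilon$ a positive integer, and let $D$ be an optimal plan. Put
$$a=1-K^{-1/\tau},\qquad R=(1+\varepsilon)/a,\qquad J=\lfloor\varepsilon^2K\rfloor .$$
Bernoulli's inequality gives $1-a/(1+\varepsilon)\ge(1-a)^{1/(1+\varepsilon)}$, and hence $(1-1/R)^\tau\ge K^{-1/(1+\varepsilon)}$. So for all $K$ above a bound that depends only on $\varepsilon$,
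$$J(1-1/R)^\tau\ge\ln(1/\varepsilon).\tag{4}$$

Call a day *moderate* if $|Y|\le1/\varepsilon$. Its *scale* $h$ is the least element of $\{\varepsilon,2\varepsilon,\dots,1/\varepsilon\}$ that is at least $|Y|$. Thus $h\le|Y|+\varepsilon$, and there are $1/\varepsilon^2$ scales.

Draw $b^1,\dots,b^J$ independently and uniformly from $\Delta_R$. Call a moderate day *matched* if $Y\le hb^i$ for some $i$. By Fact 1 and (4), each moderate day is unmatched with probability at most $\varepsilon$. We can therefore fix the points so that the unmatched moderate days have total probability at most $\varepsilon$. Let $G$ be the set of matched days. Markov's inequality gives $p=\Pr[G]\ge1-2\varepsilon$.

Let $N$ be the reserve for $G$. For each scale $h$ and each index $i$, form the crew with $\lfloor Mhb^i_\theta/c(\theta)\rfloor+N_\theta$ resources of type $\theta$. There are at most $J/\varepsilon^2\le K$ crews. Each day, draw $D'$ and $F$ as in Lemma 1, call a crew that matches $D'$, and deploy $D'\cup F$. By (1), (2) and $R\ge1$, the expected cost is at most
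$$MR\Big(\frac{\mathbb E[\,|Y|\mathbf 1_G]}{p}+\varepsilon\Big)+\frac Mp\,\mathbb E[\,|Y|\mathbf 1_{\bar G}]+C\le MR\Big(\frac1p+\varepsilon\Big)+C .$$
Since $1/p\le1+4\varepsilon$, we have $R(1/p+\varepsilon)\le(1+\varepsilon)(1+5\varepsilon)/a\le(1+\gamma)/a$. $\square$

## 4 Lower Bounds

A solution is free to mix parts of different days, so it is not enough to show that a cheap crew rarely staffs a whole day. The following game limits what mixing can achieve.

Let $W$ be a random vector with finite support $\mathcal W\subseteq\mathbb N^\tau$, and suppose that $|w|\ge m_0>0$ for all $w\in\mathcal W$. The instance $I(W)$ is defined as follows.

1. All types have unit cost, so $C=\tau$.
2. Each $w\in\mathcal W$ has its own *block* of $|w|$ schedules. For each $\theta$, exactly $w_\theta$ of them are available to type $\theta$, and these are available to no other type.
3. For every nonempty $U\subseteq\mathcal W$ and every way of choosing one schedule from the block of each $w\in U$, there is a target. It is defended by exactly the chosen schedules, and its threshold is $\Pr[W\in U]$.

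Drawing $W$ and occupying its whole block is a plan. Hence
$$\mathrm{Day}\le\mathbb E|W|.\tag{5}$$
The largest fraction of the block of $w$ that a crew $n$ can occupy is
$$f(n,w)=\frac1{|w|}\sum_\theta\min(n_\theta,w_\theta).$$

**Lemma 3.** *Consider a $K$-crew solution of $I(W)$ in which the crews with $|n|\le B$ have total probability $\omega>0$. Let $0<z<1$, and let $\beta$ be the probability that $f(n,W)>z$ for at least one of these crews. Then*
$$\beta\ge\omega\,(1-z)^{B/(zm_0)}.$$

*Proof.* Let $U$ be the set of $w\in\mathcal W$ with $f(n,w)\le z$ for all these crews. If $U$ is empty, then $\beta=1$ and we are done. Otherwise, choose a target $t$ by picking one schedule uniformly and independently from the block of each $w\in U$. Every such target has threshold $1-\beta$, so the solution misses it with probability at most $\beta$.

Fix an outcome of the solution in which $|n|\le B$, and let $z_w$ be the occupied fraction of the block of $w$. Then $z_w\le z$ for all $w\in U$, and $\sum_wz_w\le B/m_0$. By concavity of the logarithm, $1-z_w\ge(1-z)^{z_w/z}$ for $w\in U$. So, over the choice of $t$, this outcome misses $t$ with probability
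$$\prod_{w\in U}(1-z_w)\ge(1-z)^{B/(zm_0)}.$$
Averaging over the outcomes, we find a target that is missed with probability at least $\omega(1-z)^{B/(zm_0)}$. $\square$

### 4.1 A Single Crew

Here each day calls for about $\sqrt\tau$ teams of randomly chosen types.

**Theorem 3.** *For every $\tau$, we have $\rho(\tau,1)\ge0.3\,\tau/\lceil\sqrt\tau\,\rceil\ge0.3(\sqrt\tau-1)$.*

*Proof.* Let $k=\lceil\sqrt\tau\,\rceil$, and let $m$ be a positive integer. Draw types $\theta_1,\dots,\theta_k$ uniformly and independently, and let $W_\theta$ be $m$ times the number of draws equal to $\theta$. Then $|W|=km$ always, so we take $m_0=km$.

Suppose that $I(W)$ has a $1$-crew solution with $|n|\le B=0.3\,\tau m$. Put $u_\theta=\min(n_\theta/m,1)$. Since $\min(n_\theta,jm)\le jm\,u_\theta$ for all integers $j\ge0$, we have
$$f(n,W)\le\frac1k\sum_{i=1}^ku_{\theta_i}.$$
The variables $u_{\theta_i}$ are independent, lie in $[0,1]$, and have mean at most $0.3$. Convexity gives $\mathbb E[21^{u_{\theta_i}}]\le1+20\cdot0.3=7$. By Markov's inequality,
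$$\beta=\Pr[f(n,W)>0.9]\le\big(7/21^{0.9}\big)^k<0.46^k .$$
On the other hand, Lemma 3 with $\omega=1$ and $z=0.9$ gives
$$\beta\ge10^{-\tau/(3k)}\ge10^{-k/3}>0.46^k .$$
This contradiction shows that $\mathrm{Opt}_1>0.3\,\tau m$. We have $\mathrm{Day}\le km$ by (5), and $C=\tau$ does not depend on $m$. Letting $m\to\infty$ proves the theorem. $\square$

The day-labor plan in this proof costs the same on every day. So the gap persists even if day labor must respect a hard daily budget.

### 4.2 Many Crews

To match Theorem 2, we need a payroll for which the random points of Section 3 are asymptotically the best crews. Fix $K\ge2$ and $0<\varepsilon<1/3$, and put
$$a=1-K^{-1/\tau},\qquad k=a\tau,\qquad\sigma=\frac a{1-a},\qquad\eta=\frac\varepsilon8,\qquad\delta=\eta^2 .$$
Note that
$$\ln K=\tau\ln(1+\sigma)\le\sigma\tau=\frac k{1-a}.\tag{6}$$

Let $\xi_1,\dots,\xi_\tau$ be independent. Each is $0$ with probability $1-a$, and is otherwise exponential with mean $1$. This is the input distribution of [1]. Let $\mathcal E$ be the event $(1-\delta)k\le|\xi|\le(1+\delta)k$.

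**Lemma 4.** *For every $b\in\mathbb R_+^\tau$ with $|b|\le(1-\varepsilon)\tau$,*
$$\Pr\Big[\mathcal E\text{ and }\sum_\theta(\xi_\theta-b_\theta)_+\le\delta k\Big]\le K^{-1-\varepsilon/2}.$$

*Proof.* Define
$$Z_\theta=\frac{\min(\xi_\theta,b_\theta)}{1-a}-\frac{(\xi_\theta-b_\theta)_+}{\eta}.$$
We split according to whether $\xi_\theta$ is zero, lies in $(0,b_\theta]$, or exceeds $b_\theta$. Using $1/(1-a)=1+\sigma$, we get
$$\begin{aligned}
\mathbb E\,e^{Z_\theta}&=(1-a)+a\int_0^{b_\theta}e^{\sigma x}\,dx+a\,e^{\sigma b_\theta}\frac\eta{1+\eta}\\
&=e^{\sigma b_\theta}\Big(1-a+\frac{a\eta}{1+\eta}\Big)\\
&\le(1-a)\,e^{\sigma(b_\theta+\eta)}.
\end{aligned}$$
Since $(1-a)^\tau=1/K$, independence gives
$$\mathbb E\exp\Big(\sum_\theta Z_\theta\Big)\le K^{-1}e^{(1-\varepsilon+\eta)\sigma\tau}.$$
On the event in the statement, $\sum_\theta\min(\xi_\theta,b_\theta)\ge(1-2\delta)k$. Since $k/(1-a)=\sigma\tau$ and $k\le\sigma\tau$, on this event we have
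$$\sum_\theta Z_\theta\ge(1-2\delta)\sigma\tau-\eta k\ge(1-2\delta-\eta)\sigma\tau .$$
By Markov's inequality, the event has probability at most $K^{-1}e^{-(\varepsilon-2\eta-2\delta)\sigma\tau}$. The lemma now follows from $2\eta+2\delta\le\varepsilon/2$ and (6). $\square$

**Theorem 4.** *For every $\gamma>0$ there is an $A>0$ such that, whenever $\ln K\ge A\sqrt\tau$,*
$$\rho(\tau,K)\ge\frac{1-\gamma}{1-K^{-1/\tau}}.$$

*Proof.* We may assume $\gamma<1$. Take $\varepsilon=\gamma/3$, and choose $A$ so that
$$A\ge\frac4{\varepsilon\delta^2},\qquad A^2\ge\frac{16\ln(2/\delta)}{\varepsilon^2},\qquad A>\frac4\varepsilon\ln\frac2\varepsilon.\tag{7}$$
If $a\ge1-\varepsilon$, the claim follows from $\rho\ge1$. So assume $a<1-\varepsilon$. Then (6) gives $k\ge\varepsilon\ln K\ge\varepsilon A$. Together with $\tau\le(\ln K)^2/A^2$, it also gives
$$\frac1a=\frac\tau k\le\frac{\ln K}{\varepsilon A^2}.\tag{8}$$
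The variable $|\xi|$ has mean $k$ and variance at most $2k$. By Chebyshev's inequality and (7), $\Pr[\mathcal E]\ge1-2/(\delta^2k)\ge1/2$.

Take an integer $m\ge2\tau/k$. Let $W$ be the vector with coordinates $\lceil m\xi_\theta\rceil$, conditioned on $\mathcal E$. It has finite support, and
$$km/2\le|W|\le(1+\delta)km+\tau\le2km .$$
We take $m_0=km/2$.

Suppose that $I(W)$ has a $K$-crew solution of cost at most $(1-2\varepsilon)\tau m$. Set $B=(1-\varepsilon)\tau m$ and $z=1-\delta/2$. By Markov's inequality, the crews with $|n|\le B$ have total probability $\omega\ge\varepsilon$. We bound the quantity $\beta$ of Lemma 3 from both sides.

If $f(n,W)>z$, then $\sum_\theta(W_\theta-n_\theta)_+<\delta|W|/2\le\delta km$. Since $m\xi\le W$, this implies $\sum_\theta(\xi_\theta-n_\theta/m)_+\le\delta k$. We apply Lemma 4 with $b=n/m$ to each of the at most $K$ crews with $|n|\le B$, and divide by $\Pr[\mathcal E]$. This gives
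$$\beta\le2K^{-\varepsilon/2}.$$
On the other hand, $B/(zm_0)\le4/a$. So Lemma 3, (8) and (7) give
$$\beta\ge\varepsilon\,(\delta/2)^{4/a}\ge\varepsilon K^{-\varepsilon/4}.$$
The two bounds imply $K^{\varepsilon/4}\le2/\varepsilon$. Since $\ln K\ge A$, this contradicts the last condition in (7).

Hence $\mathrm{Opt}_K>(1-2\varepsilon)\tau m$, whereas $\mathrm{Day}\le(1+\delta)km+\tau$ by (5). Letting $m\to\infty$, we obtain
$$\rho(\tau,K)\ge\frac{1-2\varepsilon}{(1+\delta)a}\ge\frac{1-3\varepsilon}a.\qquad\square$$

**Corollary 1.** *For all $\tau\ge1$ and $K\ge1$, with absolute implied constants,*
$$\rho(\tau,K)=\Theta\Big(1+\frac\tau{\sqrt\tau+\ln K}\Big).$$
*Moreover, $\rho(\tau,K)=(1+o(1))/(1-K^{-1/\tau})$ as $(\ln K)/\sqrt\tau\to\infty$.*

*Proof.* The second statement combines Theorems 2 and 4. For the first, choose $A\ge1$ so that both theorems apply with $\gamma=1/2$ whenever $\ln K\ge A\sqrt\tau$. In that range, the claim follows from
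$$\max\Big\{1,\frac\tau{\ln K}\Big\}\le\frac1{1-K^{-1/\tau}}\le1+\frac\tau{\ln K}.$$
For smaller $K$, monotonicity gives $\rho(\tau,\lceil e^{A\sqrt\tau}\rceil)\le\rho(\tau,K)\le\rho(\tau,1)$. The left side is $\Omega(\sqrt\tau)$ by the case just proved, and the right side is $O(\sqrt\tau)$ by Theorem 1. $\square$

## 5 Conclusion

We measured the cost of requiring a deterministic purchase in security games with costly resources. Beyond one resource of each type, the worst-case factor is $\Theta(\sqrt\tau)$, however many targets and schedules there are. We also found the order of this factor for every number of crews, and its leading constant when $(\ln K)/\sqrt\tau\to\infty$. For example, as $\tau$ grows, the price with $2^\tau$ crews tends to $2$.

Two questions remain. The first is whether $\rho(\tau,1)/\sqrt\tau$ converges; its limit would lie between $0.3$ and $2$. The second concerns structured schedules. Our lower-bound instances use very many targets with arbitrary overlaps, and it would be useful to know which natural families, such as tours in a flight network, have a price that does not grow with the number of types.
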